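# Sharp Solvability and Sensitivity Thresholds for Generalized Nonlinear Implicit Quasi-variational Inclusions in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Jeong's existence and sensitivity theorems for implicit quasi-variational inclusions extend in real $L_p[0,1]$ and $\ell_p$. When the two principal mappings are measured by their Lipschitz distance from the identity, we find the exact solvability threshold and the best Lipschitz constant of the solution set for every $1<p<\infty$. In Jeong's original accretivity and Lipschitz constants, we locate the threshold within $O(p^{-1}\log p)$ as $p\to\infty$. For the inclusion $x_0\in x+M(g(x))$, with $M$ $m$-accretive and $g$ Lipschitz and strongly accretive, the critical condition number of $g$ is finite exactly when $p\ne2$. It is asymptotic to $1/(\Lambda|p-2|)$ as $p\to2$, where $\Lambda=0.6627\ldots$ is the Laplace limit.

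*Mathematics Subject Classification:* 49J40, 47H06, 46E30.
*Key words and phrases:* variational inclusion, resolvent operator, sensitivity analysis, best constant.

## 1. Introduction

Existence and sensitivity theorems for quasi-variational inclusions usually assume that some combination of the constants of the data is less than one. In Hilbert spaces, Nesterov and Scrimali [13] weakened the classical condition for quasi-variational inequalities, and Wachsmuth [16] obtained sharp conditions for moving sets.

In 2006, Jeong [4] treated a parametric set-valued inclusion in $L_p$, $p\ge2$, by combining resolvents with the theorems of Nadler [12] and Lim [7]. His contraction condition has the form $2a+t+d<1$, where $a$ and $t$ are estimated through the smoothness constant $p-1$. These estimates cannot meet the condition once $p\ge17/8$ (Remark 2.1). This raises the question of how solvability really depends on $p$.

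Some relevant geometry is known. Franchetti [2] computed the norm $C_p$ of the centering operator $W\mapsto W-\mathbb EW$ on $L_p[0,1]$; see also Móri [11], Pinelis [14], and Shargorodsky and Sharia [15]. Gripenberg [3] showed that a smooth reflexive space in which inversion preserves accretivity is isomorphic to a Hilbert space.

In this paper we show that the exact condition is $\Phi_p(a,t)+d<1$, where $\Phi_p$ is an explicit function with $\Phi_p(1,0)=C_p$. We also find the best sensitivity constant. We then return to Jeong's original constants and obtain matching theorems and counterexamples as $p\to\infty$ and, in a special case, as $p\to2$. For large $p$, the admissible region even contains constants for which solvability fails in Hilbert space. For a fixed $p\ne2$, we do not determine the exact region in those original constants.

## 2. Preliminaries

Let $E$ be the real space $L_p[0,1]$ or $\ell_p$, where $1<p<\infty$. Put $q=p/(p-1)$ and $\varphi(s)=|s|^{p-1}\operatorname{sgn}s$. The duality mapping $j(x)=\|x\|^{2-p}\varphi(x)$ is uniformly continuous on bounded sets. We write $CB(E)$ for the nonempty closed bounded subsets of $E$ and $H$ for the Hausdorff distance.

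Let $\Omega\subset E$ be nonempty and open. The data are $A,B,C,D,G:E\times\Omega\to CB(E)$, $N:E\times E\times\Omega\to E$, $m:E\times\Omega\to E$ and $M:E\times E\times\Omega\to2^E$. The problem of [4] asks for $x\in E$ and $u\in A(x,\lambda)$, $v\in B(x,\lambda)$, $w\in C(x,\lambda)$, $z\in D(x,\lambda)$, $s\in G(x,\lambda)$ with
$$0\in M(s-m(w,\lambda),z,\lambda)+N(u,v,\lambda).\tag{2.1}$$
The set of such $x$ is denoted by $S(\lambda)$. We always assume the following.

- $B,C,D$ are Lipschitz in $x$ with constants $\lambda_B,\lambda_C,\lambda_D$, and $m$ is $\eta$-Lipschitz in $w$.
- Each mapping other than $M$ is Lipschitz in $\lambda$, uniformly in the other variables. The constants are written $l_B,l_m$, and so on.
- Each $M(\cdot,z,\lambda)$ is $m$-accretive. For a given $\rho>0$, the resolvents $R_{z,\lambda}=(I+\rho M(\cdot,z,\lambda))^{-1}$ satisfy
$$\|R_{z,\lambda}(y)-R_{\bar z,\bar\lambda}(y)\|\le\mu\|z-\bar z\|+l_R\|\lambda-\bar\lambda\|.$$

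**Definition 2.1.** Problem (2.1) satisfies **(H1)** if:

(i) $A,G$ are Lipschitz in $x$ with constants $\lambda_A,\lambda_G$, and $N$ is Lipschitz in $u,v$ with constants $\beta,\xi$;

(ii) $G(\cdot,\lambda)$ and $N(A(\cdot,\lambda),v,\lambda)$ are strongly accretive with constants $\delta>0$ and $\alpha>0$.

These are the accretivity and Lipschitz hypotheses of [4, Theorems 3.2 and 3.3].

A Lipschitz accretive multifunction $F$ on $E$ is single-valued (cf. Liu and Li [8]). Indeed, let $s_1,s_2\in F(x)$ and $h=s_1-s_2$. Choose $s^\varepsilon\in F(x+\varepsilon h)$ tending to $s_2$ as $\varepsilon\downarrow0$. Then $\langle s^\varepsilon-s_1,j(h)\rangle\ge0$ gives $h=0$. So under (H1), problem (2.1) becomes
$$0\in M(g(x,\lambda)-m(w,\lambda),z,\lambda)+f(x,v,\lambda),\tag{2.2}$$
where $g=G$ and $f(x,v,\lambda)=N(A(x,\lambda),v,\lambda)$ are single-valued.

**Definition 2.2.** Problem (2.2) satisfies **(H2)** if $I-g(\cdot,\lambda)$ is $\gamma$-Lipschitz, $I-\rho f(\cdot,v,\lambda)$ is $\tau$-Lipschitz, and $f$ is $\xi$-Lipschitz in $v$.

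We use the abbreviations
$$b=\xi\lambda_B,\quad c=\eta\lambda_C,\quad d=\mu\lambda_D,\quad a=\gamma+c,\quad t=\tau+\rho b,$$
$$a_0=l_g+\eta l_C+l_m,\quad t_0=\rho(l_f+\xi l_B),\quad d_0=\mu l_D+l_R.$$

**Remark 2.1.** For $p\ge2$, the proof in [4] passes from (H1) to (H2) with
$$\gamma^2=1-2\delta+(p-1)\lambda_G^2,\qquad \tau^2=1-2\rho\alpha+(p-1)\rho^2\beta^2\lambda_A^2,$$
and needs $2a+t+d<1$. Since $\delta\le\lambda_G$ and $\alpha\le\beta\lambda_A$, both right-hand sides are at least $(p-2)/(p-1)$. The condition therefore forces $9(p-2)<p-1$, that is, $p<17/8$.

**Special Cases**

I. With $g=I$, $C(x,\lambda)=\{x\}$, $f=x-\lambda$ and a fixed $M$, we obtain
$$\lambda\in x+M(x-m(x)).\tag{2.3}$$

II. With $m=0$, $f=x-x_0$ and a fixed $M$, we obtain
$$x_0\in x+M(g(x)).\tag{2.4}$$

**Definition 2.3.** For a unit vector $r\in\ell_p^2$, let $P_rx=\langle x,j(r)\rangle r$. For $a,t\ge0$, put
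$$\Phi_p(a,t)=\max\{\|a(I-P_r)w+tP_rv\|:\ r,v,w\in\ell_p^2,\ \|r\|=1,\ \|v\|,\|w\|\le1\}.$$

This function is positively homogeneous, subadditive and nondecreasing in each variable. It satisfies $\max\{a,t\}\le\Phi_p(a,t)\le2a+t$.

**Lemma 2.1.** *With $k_\sigma=(\sigma^{1-q}+(1-\sigma)^{1-q})^{1/q}$,*
$$\Phi_p(a,t)=\sup_{0<\sigma<1}\big(\sigma|t+a(1-\sigma)k_\sigma|^p+(1-\sigma)|t-a\sigma k_\sigma|^p\big)^{1/p}.$$

*Proof.* By continuity and changes of sign, it suffices to consider $r=(\sigma^{1/p},(1-\sigma)^{1/p})$. Division by $r$ identifies $\ell_p^2$ with the $L_p$ space of two points of probabilities $\sigma,1-\sigma$, and identifies $P_r$ with the expectation $\mathbb E$. In that space,
$$w-\mathbb Ew=(w_1-w_2)(1-\sigma,-\sigma).$$
By Hölder's inequality, $w_1-w_2$ ranges over $[-k_\sigma,k_\sigma]$ and $\mathbb Ev$ over $[-1,1]$. By convexity the maximum occurs at endpoints. The relative sign is absorbed by exchanging $\sigma$ and $1-\sigma$. □

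In particular, $\Phi_2(a,t)=\sqrt{a^2+t^2}$, and $\Phi_p(1,0)$ is Franchetti's constant
$$C_p=\max_{0\le\sigma\le1}\big(\sigma^{p-1}+(1-\sigma)^{p-1}\big)^{1/p}\big(\sigma^{q-1}+(1-\sigma)^{q-1}\big)^{1/q}.$$
The equality case of Hölder's inequality shows that $C_p>1$ for $p\ne2$.

The next lemma uses the classical duality method for moment problems.

**Lemma 2.2.** *Let $W$ be a random variable with finitely many values, and let $s\in\mathbb R$. There is a random variable $W'$ with at most two values such that*
$$\mathbb EW'=\mathbb EW,\qquad \mathbb E|W'|^p\le\mathbb E|W|^p,\qquad \mathbb E|W'+s|^p\ge\mathbb E|W+s|^p.$$

*Proof.* We may assume that $W$ is not constant. If $p=2$ or $s=0$, take a two-valued $W'$ symmetric about $\mathbb EW$ with $\mathbb E|W'|^p=\mathbb E|W|^p$.

Otherwise, let $F(x_1,x_2)$ be the supremum of $\mathbb E|Y+s|^p$ over finitely valued $Y$ with $\mathbb EY=x_1$ and $\mathbb E|Y|^p\le x_2$. On $\{|x_1|^p\le x_2\}$ this function is finite, and mixing distributions shows that it is concave. The point $(m_1,m_2)=(\mathbb EW,\mathbb E|W|^p)$ is interior, so $F$ has a supergradient $(\nu,k)$ there. Testing with constant $Y$ gives
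$$\psi(y):=F(m_1,m_2)+\nu(y-m_1)+k(|y|^p-m_2)-|y+s|^p\ge0\qquad(y\in\mathbb R).$$

Hence $k\ge1$. The function $|y+s|^p-|y|^p$ is asymptotic to $ps\varphi(y)$ at $\pm\infty$, so it has no affine majorant when $p\ne2$ and $s\ne0$. Thus $k>1$.

Off $\{0,-s\}$, the sign of $\psi''(y)$ is that of the quadratic polynomial
$$(p-2)\big(k^{2/(p-2)}y^2-(y+s)^2\big).$$
So the continuous function $\psi'$ has at most three zeros. Since $\psi\ge0$, three zeros of $\psi$ would give five zeros of $\psi'$. Therefore $\psi$ has at most two zeros.

A maximizing sequence $Y_n$ for $F(m_1,m_2)$ satisfies $\mathbb E\psi(Y_n)\to0$. Since $k>1$, the variables $|Y_n|^p$ are uniformly integrable. A subsequence converges in law to a variable $W'$ carried by the zeros of $\psi$, and all three moments pass to the limit. □

**Lemma 2.3.** *Let $R$ be a resolvent of an $m$-accretive mapping on $E$. For all $U,V,\bar U,\bar V\in E$,*
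$$\|U+R(V-U)-\bar U-R(\bar V-\bar U)\|\le\Phi_p(\|U-\bar U\|,\|V-\bar V\|).$$

*Proof.* Put $w=U-\bar U$, $v=V-\bar V$ and $y=R(V-U)-R(\bar V-\bar U)$. The case $y=0$ is clear. Otherwise let $r=y/\|y\|$. Accretivity gives $\|y\|\le s:=\langle v-w,j(r)\rangle$. By convexity, $\|w+y\|\le\max\{\|w\|,\|w+sr\|\}$. It remains to prove
$$\|w+\langle v-w,j(r)\rangle r\|\le\Phi_p(\|w\|,\|v\|)\tag{2.5}$$
for arbitrary $v,w$ and unit $r$.

By continuity, we may assume that $r,w$ are simple and that $w$ vanishes wherever $r$ does. Under the probability density $|r|^p$, the variable $W=w/r$ satisfies
$$\mathbb EW=\langle w,j(r)\rangle,\qquad\|W\|_p=\|w\|,\qquad\|W+s\|_p=\|w+sr\|.$$
Take $W'$ from Lemma 2.2. Then $W'+s=(W'-\mathbb EW')+\langle v,j(r)\rangle$. By the identification in Lemma 2.1, its norm is at most $\Phi_p(\|w\|,\|v\|)$. This proves (2.5). □

## 3. Sharp sensitivity analysis of the solution set

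Put
$$\theta=\Phi_p(a,t)+d,\qquad \Psi(X,Y)=\Phi_p(aX+a_0Y,\ tX+t_0Y)+dX+d_0Y.$$
If $\theta<1$, then $\Psi(\cdot,1)$ is a $\theta$-contraction of $[0,\infty)$. We denote its fixed point by $L$.

**Theorem 3.1.** *Let $1<p<\infty$. If (H2) holds and $\theta<1$, then every $S(\lambda)$ is nonempty and*
$$H(S(\lambda),S(\bar\lambda))\le L\|\lambda-\bar\lambda\|\qquad(\lambda,\bar\lambda\in\Omega).$$

*Proof.* With $U=x-g(x,\lambda)+m(w,\lambda)$ and $V=x-\rho f(x,v,\lambda)$, inclusion (2.2) is equivalent to
$$x=U+R_{z,\lambda}(V-U).\tag{3.1}$$
We run Nadler's iteration [12] while moving slowly from the data at $\lambda$ to those at $\bar\lambda$.

Let $\omega=\|\lambda-\bar\lambda\|$. For $s\in[0,1]$, let $U_s,V_s,R_{z,s}$ be the convex combinations of these mappings at $\lambda$ and $\bar\lambda$, with weights $1-s$ and $s$. Put
$$T_s(x,v,w,z)=U_s+R_{z,s}(V_s-U_s).$$
The inequality of Lemma 2.3 persists under convex combinations, so it holds for $R_{z,s}$. Define
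$$B_s(x)=\{v:\operatorname{dist}(v,B(x,\bar\lambda))\le(1-s)l_B\omega\}.$$
These sets are closed, $B_0(x)\supset B(x,\lambda)$, $B_1(x)=B(x,\bar\lambda)$, and
$$H(B_s(x),B_{s'}(x'))\le\lambda_B\|x-x'\|+l_B\omega|s-s'|.$$
Define $C_s,D_s$ in the same way.

Fix $L'>L$. Since $\Psi(L',1)<L'$, there is $\varepsilon>0$ with $(1+\varepsilon)\Psi(L',1)\le L'$ and $\theta':=(1+\varepsilon)\theta<1$. Fix $n\ge1$, and put $s_k=\min\{k/n,1\}$ and $\omega_k=\omega(s_k-s_{k-1})$.

Let $(x_0,v_0,w_0,z_0)$ be a solution at $\lambda$, and put $x_{-1}=x_0$. For $k=0$ we have
$$\begin{gathered}v_k\in B_{s_k}(x_{k-1}),\quad w_k\in C_{s_k}(x_{k-1}),\quad z_k\in D_{s_k}(x_{k-1}),\\ x_k=T_{s_k}(x_{k-1},v_k,w_k,z_k).\end{gathered}\tag{3.2}$$
Write $\Delta_k=\|x_k-x_{k-1}\|$. Continue (3.2) inductively, choosing
$$\|v_k-v_{k-1}\|\le(1+\varepsilon)(\lambda_B\Delta_{k-1}+l_B\omega_k),$$
and likewise $w_k,z_k$. If the right side is zero, closedness permits this choice. Lemma 2.3 and the resolvent hypothesis give
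$$\Delta_k\le(1+\varepsilon)\Psi(\Delta_{k-1},\omega_k).$$

Since $\Delta_0=0$, induction yields $\Delta_k\le L'\omega/n$ for $k\le n$. For $k>n$ we have $\Delta_k\le\theta'\Delta_{k-1}$. Thus all four sequences are Cauchy, and by (3.2) their limits solve the problem at $\bar\lambda$. Consequently
$$\operatorname{dist}(x_0,S(\bar\lambda))\le L'\omega\Big(1+\frac{\theta'}{n(1-\theta')}\Big).$$
Let $n\to\infty$, then let $L'\downarrow L$, and exchange $\lambda$ and $\bar\lambda$. This proves the estimate.

For existence, take $\bar\lambda=\lambda$ and start (3.2) from any $x_{-1}$. Then $\Delta_k\le\theta'\Delta_{k-1}$ for all $k\ge1$, and the limits again form a solution. □

All our examples use one operator. Identify $E$ isometrically with $E_0\oplus_pE_0$, where $E_0$ is a copy of $E$, and regard its elements as $\ell_p^2$-valued functions. A $2\times2$ matrix then acts pointwise on $E$. Integration shows that it keeps its norm and its constant of strong accretivity.

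For $u\in\ell_p^2$ and $y\in E_0$, put $u\otimes y=(u_1y,u_2y)$. For a unit vector $h\in\ell_p^2$, let $\pi_h:E\to E_0$ be the pointwise pairing with $j(h)$. Then $\|\pi_h\|=1$ and $\pi_h(h\otimes y)=y$. Given $P=P_r$, define
$$M_0(y)=\ker P\quad\text{if }y\in\operatorname{ran}P,\qquad M_0(y)=\emptyset\quad\text{otherwise}.$$
Every resolvent of $M_0$ equals the norm-one projection $P$, so $M_0$ is $m$-accretive. For $k\in E$, the resolvent of $M_0(\cdot-k)-k/\rho$ with parameter $\rho'$ is
$$y\longmapsto Py+k-(1-\rho'/\rho)Pk.\tag{3.3}$$

**Theorem 3.2.** *Let $1<p<\infty$, and prescribe $\rho>0$ and nonnegative values for the other constants in (H2). There are data with these constants, with $\Omega=E$ and single-valued $B,C,D$, such that:*

(1) *if $\theta\ge1$, problem (2.2) has no solution, and if $\theta>1$ the ranges of $B,C,D$ are also bounded;*

(2) *if $\theta<1$, the solution is unique and its Lipschitz constant in $\lambda$ is exactly $L$.*

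*Proof.* Let $\bar v,\bar w,\bar z$ lie in the unit ball of $\ell_p^2$. Let $X=X(x)$ and $Y=Y(\lambda)$ be nonexpansive mappings into $E_0$. Define
$$\begin{aligned}
g&=x-\bar w\otimes(\gamma X+l_gY),& m&=\eta w+l_m\bar w\otimes Y,\\
f&=\rho^{-1}(x-\tau\bar v\otimes X)-\xi v-l_f\bar v\otimes Y,& B&=\{\bar v\otimes(\lambda_BX+l_BY)\},\\
C&=\{\bar w\otimes(\lambda_CX+l_CY)\},& D&=\{\bar z\otimes(\lambda_DX+l_DY)\},\\
M(y,z,\lambda)&=M_0(y-k)-k/\rho,& k&=\mu z+l_R\bar z\otimes Y.
\end{aligned}\tag{3.4}$$
By (3.3), $R_{z,\lambda}(y)=Py+k$. Hence (H2) holds, and (3.1) reads
$$x=(I-P)\bar w\otimes(aX+a_0Y)+P\bar v\otimes(tX+t_0Y)+\bar z\otimes(dX+d_0Y).\tag{3.5}$$

(1) Choose $r,\bar v,\bar w$ attaining $\Phi_p(a,t)$, and write $a(I-P)\bar w+tP\bar v=\Phi_p(a,t)h$ with $\|h\|=1$. Let $Q:E_0\to E_0$ be $\theta$-Lipschitz with no fixed point, for instance a nonzero translation. Take $\bar z=h$, $Y=0$ and $X=Q(\pi_hx)/\theta$. Then (3.5) implies $\pi_hx=Q(\pi_hx)$, which is impossible.

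For $\theta>1$, a variant of Kakutani's example [5] gives a bounded $Q$. Identify $E_0$ with $\ell_p(E_0)$, fix a unit vector $y_0\in E_0$, and put $\varepsilon=(\theta-1)/2$ and $\chi(y)=(1-\varepsilon\log_+\|y\|)_+$. Let
$$Q(y_1,y_2,\ldots)=\big(\varepsilon(1-\|y\|)_+y_0,\ \chi(y)y_1,\ \chi(y)y_2,\ldots\big).$$
If $\|y\|\le\|y'\|$, then $\|y\|\,|\chi(y)-\chi(y')|\le\varepsilon\|y-y'\|$. So $Q$ is $(1+2\varepsilon)$-Lipschitz, and its range is bounded. A fixed point with $\|y\|\ge1$ would have all coordinates zero. A fixed point with $\|y\|<1$ would have all coordinates equal and nonzero. Both are impossible.

(2) Choose $r,\bar v,\bar w,h$ as in (1), but for the pair $(aL+a_0,tL+t_0)$. Take $\bar z=h$, $X=\pi_hx$ and $Y=\pi_h\lambda$. The right side of (3.5) is a $\theta$-contraction in $x$. Since $L=\Psi(L,1)$, its fixed point is $x=Lh\otimes\pi_h\lambda$. □

**Corollary 3.1.** *Problem (2.3) is solvable for every $\lambda$, every $m$-accretive $M$ and every $\eta$-Lipschitz $m$ if and only if $\eta C_p<1$. In that case the best Lipschitz constant in $\lambda$ is $L=(1-\eta^2)^{-1/2}$ for $p=2$, while for $p\ne2$*
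$$\frac{C_p-1}{1-\eta C_p}\le L\le\frac1{1-\eta C_p}.$$

*Proof.* Apply Theorems 3.1 and 3.2 with $\rho=t_0=1$, $a=c=\eta$ and $t=d=a_0=d_0=0$. The right-hand side $\bar v\otimes Y$ in the example is nonexpansive in $\lambda$, so the best constant is given by $L=\Phi_p(\eta L,1)$.

Choose $r,w,h$ with $(I-P_r)w=C_ph$, $\|w\|\le1$ and $\|h\|=1$. Pairing with $j(h)$ gives $|\langle r,j(h)\rangle|\ge C_p-1$. Taking $v=\pm r$ in Definition 2.3, we get
$$C_pa+(C_p-1)t\le\Phi_p(a,t)\le C_pa+t.$$
The assertions follow. □

## 4. Dependence of the threshold on the exponent

We now return to (H1). We need to bound a Lipschitz constant by a numerical radius, with a factor tending to $1$ as $p\to\infty$. For linear operators, a finite factor for every $p\ne2$ is due to Martín, Merí and Popov [9] (see also [10]). The best factor in dimension two was found by Chiclana [1].

**Lemma 4.1.** *There are absolute constants $K_1,p_1$ with the following property. If $p\ge p_1$ and a Lipschitz mapping $T:E\to E$ satisfies*
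$$|\langle Tx-Ty,j(x-y)\rangle|\le\nu\|x-y\|^2\qquad(x,y\in E),$$
*then $T$ is $(1+K_1p^{-1}\log p)\nu$-Lipschitz.*

*Proof.* Let $\Pi_n$ be the initial coordinate projections on $\ell_p$, or the dyadic conditional expectations on $L_p[0,1]$. The restriction of $\Pi_nT$ to $\operatorname{ran}\Pi_n$ satisfies the hypothesis, and $\Pi_nT\Pi_n\to T$ pointwise. So we may work in a finite-dimensional $\ell_p$ space. There, by Rademacher's theorem, it suffices to bound the derivatives of $T$, which also satisfy the hypothesis.

Thus let $T$ be a matrix, normalized so that $\|T\|=1$. Choose unit vectors $x,y$ with $Tx=y$. Let $T_0$ be the off-diagonal part of $T$, so that $\|T_0\|\le2$. All implied constants below are absolute.

Put $s=p^{2/(p-1)}=1+O(p^{-1}\log p)$ and $\mathcal I=\{i:|x_i|<s|y_i|\}$. Then $\sum_{i\notin\mathcal I}|y_i|^p\le p^{-2}$. Set
$$\sigma_i^\pm=\tfrac12\Big(1\pm\frac{x_i}{sy_i}\Big)\quad(i\in\mathcal I),\qquad\sigma_i^\pm=0\quad(i\notin\mathcal I).$$
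For $i\in\mathcal I$,
$$\sigma_i^++\sigma_i^-=1,\qquad \sigma_i^+(sy_i-x_i)+\sigma_i^-(-sy_i-x_i)=0.\tag{4.1}$$

Let $Z^\pm$ be a random vector with independent coordinates, where $Z_i^\pm=\pm sy_i$ with probability $\sigma_i^\pm/p$ and $Z_i^\pm=x_i$ otherwise. The vectors $u^\pm=T_0(\mathbb EZ^\pm-x)$ have norm $O(1/p)$. By independence,
$$\mathbb E[(TZ^\pm)_i\mid Z_i^\pm]=y_i+u_i^\pm+T_{ii}(Z_i^\pm-x_i).$$
Since $s^{p-1}=p^2$, it follows that
$$\begin{aligned}\mathbb E\langle TZ^\pm,\varphi(Z^\pm)\rangle={}&\pm p\sum_i\sigma_i^\pm\varphi(y_i)\big[y_i+u_i^\pm+T_{ii}(\pm sy_i-x_i)\big]\\&+\sum_i(1-\sigma_i^\pm/p)\varphi(x_i)(y_i+u_i^\pm).\end{aligned}$$

Subtract the two identities. The diagonal terms cancel by (4.1). By Hölder's inequality, the second sums and the terms containing $u^\pm$ contribute $O(1)$. So the difference is $p+O(1)$. By hypothesis it is at most
$$\nu\big(\mathbb E\|Z^+\|^p+\mathbb E\|Z^-\|^p\big)\le\nu(2+ps).$$
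For large $p$, this gives $1\le(1+O(p^{-1}\log p))\nu$. □

For constants with $0<\delta\le\lambda_G$ and $0<\alpha\le\beta\lambda_A$, put $\rho_*=(\lambda_G+\delta)/(\beta\lambda_A+\alpha)$ and
$$\Theta=\frac{2(\lambda_G-\delta)+4\eta\lambda_C+2(1+|1-\rho_*/\rho|)\mu\lambda_D}{\lambda_G+\delta}+\frac{\beta\lambda_A-\alpha+2\xi\lambda_B}{\beta\lambda_A+\alpha}.$$

**Theorem 4.1.** *There are absolute constants $K,p_0$ such that the following hold for $p\ge p_0$.*

(1) *If (H1) holds and $\Theta\le1-Kp^{-1}\log p$, then $S(\lambda)$ is nonempty and Lipschitz in $\lambda$ for the Hausdorff distance.*

(2) *For any constants with $\Theta\ge1+Kp^{-1}\log p$, there are data satisfying (H1) with these constants for which (2.1) has no solution.*

*Proof.* Rescaling $x$ multiplies $\delta,\alpha,\lambda_A,\lambda_B,\lambda_C,\lambda_D,\lambda_G$ by a common factor and leaves $\rho_*$ and $\Theta$ unchanged. We may therefore assume $\lambda_G+\delta=2$. Put
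$$\gamma_*=\frac{\lambda_G-\delta}2,\qquad\tau_*=\frac{\beta\lambda_A-\alpha}{\beta\lambda_A+\alpha},\qquad s=1-\frac{\rho_*}\rho.$$
With $a_*=\gamma_*+c$ and $t_*=\tau_*+\rho_*b$, we have $\Theta=2a_*+t_*+(1+|s|)d$.

(1) The mappings $I-g$ and $I-\rho_*f$ satisfy the hypothesis of Lemma 4.1 with $\nu=\gamma_*$ and $\nu=\tau_*$, respectively.

Next we change the resolvent parameter. Suppose that the $\rho$-resolvents of $M_1,M_2$ differ everywhere by at most $\omega$. Let $y=(I+\rho_*M_1)^{-1}u$ and $n=(u-y)/\rho_*$. Then $(I+\rho M_2)^{-1}(y+\rho n)=y+k$ with $\|k\|\le\omega$. Hence $n-k/\rho\in M_2(y+k)$, which means that
$$y+k=(I+\rho_*M_2)^{-1}(u+sk).$$
By nonexpansiveness, the $\rho_*$-resolvents differ by at most $(1+|s|)\omega$.

Therefore (H2) holds with parameter $\rho_*$ and with $\theta\le(1+K_1p^{-1}\log p)\Theta$. For $K\ge K_1$ this is less than $1$, and Theorem 3.1 applies.

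(2) Use (3.4) with $Y=0$. In $g$ and $f$, replace $\gamma,\tau,\rho$ by $\gamma_*,\tau_*,\rho_*$, and leave $M$ unchanged. Put $G=\{g\}$, $A(x)=\{f(x,0)/\beta\}$ and $N(u,v)=\beta u-\xi v$. Then (H1) holds with the prescribed constants. By (3.3) with $\rho'=\rho_*$, the problem is equivalent to
$$x=\bar h\otimes X(x),\qquad \bar h=a_*(I-P)\bar w+t_*P\bar v+d(I-sP)\bar z.$$

Choose
$$r=(p^{-1/p},(1-1/p)^{1/p}),\quad\bar w=2^{-1/p}(1,-1),\quad\bar v=(0,1),\quad\bar z=2^{-1/p}(1,-\operatorname{sgn}s).$$
The first row of $P$ is $(1/p,\ 1-O(p^{-1}\log p))$. So the first coordinate of $\bar h$ is at least $(1-O(p^{-1}\log p))\Theta$, with an absolute implied constant. For suitable $K,p_0$ we get $\|\bar h\|\ge1$.

Let $h=\bar h/\|\bar h\|$ and $X(x)=(\pi_hx+y_0)/\|\bar h\|$, where $y_0\ne0$. A solution would satisfy $\pi_hx=\pi_hx+y_0$, which is impossible. □

**Remark 4.1.** Let $b=c=d=0$ and $\lambda_G/\delta=\beta\lambda_A/\alpha=\kappa$. Then $\Theta<1$ exactly when $\kappa<2$, so every $\kappa<2$ is admissible for large $p$. For $p=2$, solvability already fails at $\kappa=\sqrt2$. To see this, let $g$ be the rotation through $\pi/4$, let $f(x)=g^{-1}x-x_0$, and let $M=M_0$. If $gx\in\operatorname{ran}P$, then $g^{-1}x\in\ker P$. Hence there is no solution when $Px_0\ne0$.

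For problem (2.4), on the other hand, $p=2$ is the most favorable exponent. Let $\kappa_p$ be the supremum of all $\kappa\ge1$ such that (2.4) is solvable for every $x_0$, every $m$-accretive $M$, and every $\delta$-strongly accretive, $\lambda_G$-Lipschitz $g:E\to E$ with $\lambda_G/\delta\le\kappa$. Put
$$\Gamma_p=\sup_{u\in\mathbb R}\frac{|\sinh((p-2)u)|}{(\cosh u)^{1/p}(\cosh((p-1)u))^{1/q}},\qquad\Lambda=\max_{u>0}\frac u{\cosh u}=0.6627\ldots$$

**Theorem 4.2.** *We have $\kappa_2=\infty$, and for $p\ne2$*
$$\frac1{\Gamma_p}\le\kappa_p\le\frac{C_p+1}{C_p-1}.\tag{4.2}$$
*Moreover,*
$$\lim_{p\to2}|p-2|\,\kappa_p=\frac1\Lambda,\qquad\kappa_p=3+O(p^{-1}\log p)\quad(p\to\infty).$$

*Proof. Step 1.* We show that
$$\|y\|=1,\quad\langle h,j(y)\rangle=0\quad\Longrightarrow\quad|\langle y,j(h)\rangle|\le\Gamma_p\|h\|.\tag{4.3}$$
Under the density $|y|^p$, the variable $W=h/y$ has mean zero. It satisfies $\mathbb E|W|^p\le\|h\|^p$ and $\mathbb E\varphi(W)=\langle y,\varphi(h)\rangle$. So it suffices to prove
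$$|\mathbb E\varphi(W)|\le\Gamma_p(\mathbb E|W|^p)^{1/q}.\tag{4.4}$$

Following Móri [11], we use the fact that every mean-zero law is a mixture of mean-zero laws on at most two points [6, Lemma 14.4]. By Jensen's inequality, it suffices to check (4.4) for those laws. Up to scaling, each nonzero one is the law of a variable $W_u$ equal to $e^u$ with probability $e^{-u}/(2\cosh u)$ and to $-e^{-u}$ otherwise. For these variables,
$$\mathbb E\varphi(W_u)=\frac{\sinh((p-2)u)}{\cosh u},\qquad\mathbb E|W_u|^p=\frac{\cosh((p-1)u)}{\cosh u}.$$
This proves (4.4).

*Step 2.* Suppose that $\kappa\Gamma_p<1$. Let $h,y$ be unit vectors with $\langle y,j(h)\rangle\ge1/\kappa$. Put $n=\langle h,j(y)\rangle$ and $h'=h-ny$, so that (4.3) applies to $h'$.

The convex function $s\mapsto\|h+sy\|$ has derivative at least $1/\kappa$ for $s\ge0$. If $n\le0$, its derivative at $s=-n$ contradicts (4.3). So $n>0$, and
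$$1/\kappa\le\Gamma_p(1+n)+\|j(h)-j(h')\|.$$
By uniform continuity of $j$, we obtain $n\ge n_0$ for some $n_0=n_0(p,\kappa)>0$. Apply this to the directions of $x-x'$ and $g(x)-g(x')$ to get
$$\langle x-x',j(g(x)-g(x'))\rangle\ge\frac{n_0}{\lambda_G}\|g(x)-g(x')\|^2.\tag{4.5}$$

If $F$ is Lipschitz and strongly accretive, then $I-\rho F$ is a contraction for small $\rho>0$. This follows from uniform continuity of $j$ and the inequality $\|h-\rho v\|^2\le\|h\|^2-2\rho\langle v,j(h-\rho v)\rangle$. In particular, $g$ is bijective. Its inverse is Lipschitz, and it is strongly accretive by (4.5). Hence
$$y\mapsto(I+\rho M)^{-1}\big(y-\rho(g^{-1}(y)-x_0)\big)$$
is a contraction for small $\rho$. Its fixed point gives the solution $x=g^{-1}(y)$ of (2.4). This proves the lower bound in (4.2), and also $\kappa_2=\infty$, since $\Gamma_2=0$.

*Step 3.* For $p\ne2$, take the example of Theorem 3.2(1) with $\gamma=1/C_p$, $\rho=1$ and all other constants zero. It has the form (2.4), with $\delta=1-\gamma$ and $\lambda_G=1+\gamma$. This gives the upper bound in (4.2).

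For problem (2.4) with $\lambda_G/\delta=\kappa$, we have $\Theta=2(\kappa-1)/(\kappa+1)$. The corresponding example in Theorem 4.1 also has the form (2.4). Hence $\kappa_p=3+O(p^{-1}\log p)$.

*Step 4.* Put $\varepsilon=p-2$, with $0<|\varepsilon|\le1/4$. The quotient defining $\Gamma_p$, divided by $|\varepsilon|$, is at most $2|u|e^{-|u|/2}$. It converges locally uniformly to $|u|/\cosh u$ as $\varepsilon\to0$. So $\Gamma_p/|\varepsilon|\to\Lambda$, and $\liminf|\varepsilon|\kappa_p\ge1/\Lambda$.

For the reverse inequality, fix the sign $\varsigma$ of $\varepsilon$ and choose $u$ with $\varsigma u/\cosh u=\Lambda$. On the two-point probability space of $W=W_u$, the functions $1,W$ form an orthonormal basis of $L_2$. Let
$$G_0x=\mathbb E(xW)\,1-(\mathbb Ex)W,\qquad\psi(x)=\varsigma\,\mathbb E[(G_0x)\,x\log|x|].$$
Then $G_0$ is a rotation through a right angle. The function $\psi$ is continuous on the unit circle of $L_2$, and
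$$\psi(\pm W)=\varsigma\,\mathbb E[W\log|W|]=\Lambda.$$

On this circle, $\mathbb Ex$ vanishes only at $\pm W$. Given $0<\zeta<\Lambda/2$, compactness therefore gives $k\ge0$ with $k(\mathbb Ex)^2+\psi(x)\ge\Lambda-\zeta$ on the circle. Put $g=G_0+k|\varepsilon|P$, where $P=\mathbb E$.

We have $\varphi(s)=s+\varepsilon s\log|s|+O(\varepsilon^2)$ uniformly on bounded sets. Hence, uniformly on the circle and for small $|\varepsilon|$,
$$\mathbb E[(gx)\varphi(x)]=|\varepsilon|\big(k(\mathbb Ex)^2+\psi(x)\big)+O(\varepsilon^2)\ge|\varepsilon|(\Lambda-2\zeta)\,\mathbb E|x|^p.$$
Thus $g$ is $|\varepsilon|(\Lambda-2\zeta)$-strongly accretive in the $p$-norm, and its operator norm tends to $1$.

Identify the two-point space with $\ell_p^2$ as in Lemma 2.1, let $g$ act pointwise on $E$, and take $M=M_0$. The $W$-coefficient of $gx$ is $-\mathbb Ex$, so $gx\in\operatorname{ran}P$ forces $Px=0$. Therefore (2.4) has no solution when $Px_0\ne0$. It follows that $\limsup|\varepsilon|\kappa_p\le1/(\Lambda-2\zeta)$. Letting $\zeta\downarrow0$ completes the proof. □
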